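# Limits of Last-iterate Convergence: Exponential Cycles and PSPACE-hardness with Gain-seeking Reference Effects Under Logit Demand

Claude

*Autonomous unpublished manuscript*

In repeated price competition with logit demand and reference effects, gradient-based pricing approaches a stationary Nash equilibrium at a polynomial rate if consumers are loss-neutral or loss-averse. With gain-seeking consumers no such equilibrium exists, and the natural substitute is a cycle of single-period equilibria. We identify an explicit threshold on the strength of gain-seeking, depending on the memory parameter $\alpha$, at which this substitute fails. Below the threshold, up to a correction that vanishes with the market shares, every market with a wide enough price range has an equilibrium cycle of length two. For every rational $\alpha\in[2/3,1)$, we construct $n$-firm markets with $O(n^2)$-bit parameters, arbitrarily little above the threshold, in which every price path that approaches a cycle shorter than $2^{\Omega(n)}$ has linear total dynamic regret. In the same class, it is PSPACE-hard to decide whether a designated firm ends up pricing high-low. Hence, unless P = PSPACE, no polynomial-time algorithm converges to a long-run equilibrium at a polynomial rate, even with full information and control of all prices. These are worst-case results: the markets are finely tuned, and their shares and the regret they force per period are exponentially small.

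*Key words:* last-iterate convergence, price competition, reference effect, lower bound, PSPACE-hardness

## 1. Introduction

Consumers judge a price against the prices they remember. Guo, Ying, Lavaei, and Shen (henceforth GYLS) study how this affects competing firms that learn to price under multinomial logit (MNL) demand. Their target is the stationary Nash equilibrium (SNE), a single-period equilibrium whose prices equal the reference prices. For loss-neutral consumers, they show that projected gradient ascent reaches the SNE with squared error $\widetilde O(1/t^2)$ and constant dynamic regret. For loss-averse consumers, a variant reaches an $\epsilon$-SNE in $O(1/\epsilon^2)$ periods. Their theory stops at gain-seeking consumers, for whom they prove that no SNE exists.

This leaves an obvious route to an extension. Gain-seeking consumers invite promotions, so the firms might converge to a short cycle of single-period equilibria, such as high-low pricing. Such a cycle has zero dynamic regret and is as easy to plan for as a fixed price. We therefore ask *whether the guarantees of GYLS extend to gain-seeking markets once the SNE is replaced by a cycle, or by any other long-run equilibrium.* We show that in general they do not, whatever algorithm is used.

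### 1.1. Contributions

We measure gain-seeking by the relative amount $\rho_i$ by which price sensitivity below the reference price exceeds price sensitivity above it. The threshold $\rho^\star(\alpha)$ is the root of
$$\frac{(1+\rho)\log(1+\rho)-\rho}{\rho^2}=\frac{\alpha}{1+\alpha}.$$
For $\alpha=0.9$, the value in the experiments of GYLS, $\rho^\star\approx0.171$.

1. *Two-cycles Below the Threshold.* If each $\rho_i$ is at most the threshold, corrected for the firm's largest market share, and the price range is wide, an equilibrium cycle of length two exists (Theorem 1). The number of firms is arbitrary, and all three types of reference effects may be present.

2. *Exponential Cycles Above It.* For rational $\alpha\in[2/3,1)$, an arbitrarily small excess over $\rho^\star(\alpha)$ can force the price cycle of a single firm to have length $2^{\Omega(n)}$. Approaching any shorter cycle costs linear total dynamic regret (Theorem 2). For these $\alpha$, the threshold is therefore sharp in the limit of small shares.

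3. *No Polynomial Rate.* In the same markets, it is PSPACE-hard to predict a feature shared by all no-regret paths (Theorem 3). Unless P = PSPACE, no efficient algorithm comes within a fixed distance of a long-run equilibrium in polynomially many periods (Corollary 1).

4. *A Market That Computes.* Both lower bounds come from a market that runs a given machine (Proposition 2). Each firm feels its rivals only through one number, the logit denominator. The market restarts the simulation by itself after arbitrary mistakes, so the bounds cover all learning algorithms and all initial conditions.

### 1.2. Organization

Section 2 reviews related work, and Section 3 sets up the model. Sections 4 and 5 treat the two sides of the threshold. Section 6 concludes. All proofs are in the appendices.

## 2. Related Literature

### 2.1. Learning in Price Competition with Reference Effects

Golrezaei et al. (2020) prove convergence to an SNE in a duopoly with linear demand, and Guo et al. (2023) do so under logit demand. GYLS treat oligopolies and asymmetric effects. They describe gain-seeking markets as cyclic in the long run and report simulations, but give no bound on the cycles.

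### 2.2. Pricing Under Gain-seeking Reference Effects

The link between gain-seeking and high-low pricing goes back to Kopalle et al. (1996). Closest to our work, Hu et al. (2016) observe that a myopic monopolist follows a discontinuous map with complex dynamics, and they give conditions for high-low pricing. A single firm with a small share in our model follows such a map, known as a contracted rotation (Nagumo and Sato 1972, Feely and Chua 1991, Laurent and Nogueira 2018). Our clocks are known periodic orbits of this map, and $\rho^\star$ marks the end of its period-two range. Our contribution concerns what competition adds. We also use the identity between the optimal logit price and the optimal revenue, found in Guo et al. (2022) and GYLS.

### 2.3. Complexity of Game Dynamics

PSPACE-hardness is known for sink equilibria (Fabrikant and Papadimitriou 2008), limit cycles (Papadimitriou and Vishnoi 2016), online gradient descent (Chatziafratis et al. 2019), and threshold networks (Sharma and Srivastava 2020). Replicator dynamics are Turing complete (Andrade et al. 2023). These reductions are free to design how the components interact. Games with a single aggregate can be far tamer: Liu et al. (2024) show that best responses in their Cournot model have no period above two. To our knowledge, neither exponential cycles nor PSPACE-hardness was known for price competition with reference effects. Recovery from an arbitrary state is self-stabilization in the sense of Dijkstra (1974). The programs that our markets run, a shift register and a restarting Turing machine, are standard.

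## 3. Problem Formulation

### 3.1. MNL Demand with Reference Effects

We use the model of GYLS. Firm $i\in\{0,\dots,n-1\}$ has a price $p_i$ and a reference price $r_i$ in $\mathcal P=[\underline p,\overline p]$. Its utility, market share, and revenue are
$$u_i=a_i-b_ip_i+c_i^+\max\{r_i-p_i,0\}+c_i^-\min\{r_i-p_i,0\},\qquad d_i=\frac{e^{u_i}}{H_i+e^{u_i}},\qquad \Pi_i=p_id_i,$$
where $H_i=1+\sum_{j\ne i}e^{u_j}$ and $b_i,c_i^\pm>0$. A *path* is a sequence $(\mathbf p^t,\mathbf r^t)$ in $\mathcal P^{2n}$ with
$$\mathbf r^{t+1}=\alpha\mathbf r^t+(1-\alpha)\mathbf p^t,\qquad\alpha\in(0,1).$$

Let $\beta_i^\pm=b_i+c_i^\pm$ and $\rho_i=\beta_i^+/\beta_i^--1$. Product $i$ is *gain-seeking* if $\rho_i>0$. Period $t$ is a *sale* for firm $i$, written $s_i^t=1$, if $p_i^t<r_i^t$. Otherwise it is *regular*, and $s_i^t=0$. A *repeated sale* is a sale that immediately follows a sale.

Let $V_i$ be the largest revenue of firm $i$ over all positive prices, given $r_i$ and $H_i$. We assume throughout that the price range is wide:
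$$V_i+1/\beta_i^\pm\in\mathcal P\quad\text{for all }i\text{ and all }(\mathbf p,\mathbf r)\in\mathcal P^{2n}.\tag{1}$$
By Proposition 1 below, the price bounds then never restrict a best response.

### 3.2. Regret and Long-run Equilibrium

The regret of firm $i$ in period $t$ is $R_i^t=V_i^t-\Pi_i^t$, and its dynamic regret is $\text{D-Regret}_i(T)=\sum_{t=1}^TR_i^t$. A path is *no-regret* if this is $o(T)$ for every firm.

**Definition 1.** A path is an *$\epsilon$-equilibrium path* on an interval if $R_i^t\le\epsilon$ for all $i$ and all $t$ in that interval. A *long-run equilibrium* (LRE) is a $0$-equilibrium path defined for all $t\in\mathbb Z$. An *$L$-cycle* is an $L$-periodic LRE.

An SNE is a $1$-cycle. The LRE is a deliberately weak notion, since it admits aperiodic behavior. A lower bound for reaching an LRE thus applies to every stronger target.

## 4. Properties of Long-run Equilibria

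For a gain-seeking product, define
$$\Delta_i=\frac1{\beta_i^-}-\frac1{\beta_i^+},\qquad\theta_i=\frac{\log(\beta_i^+/\beta_i^-)}{\beta_i^+-\beta_i^-},\qquad M_i=r_i-V_i-\theta_i.$$
We call $M_i$ the *margin*. Direct integration gives
$$\theta_i=\frac1{\beta_i^+}+\phi(\rho_i)\Delta_i,\qquad\phi(\rho):=\int_0^1\frac{1-x}{1+\rho x}\,dx.$$
The function $\phi$ decreases from $1/2$ to $0$, and $\phi(\rho^\star(\alpha))=\alpha/(1+\alpha)$.

**Proposition 1 (Best Responses and Existence).** *Fix a firm and drop its index.*

*(a) $V$ is continuous in $(r,H)$ and decreasing in $H$. If $c^+\le c^-$, the best response is the median of $V+1/\beta^-$, $r$, and $V+1/\beta^+$. If $c^+>c^-$, it is $V+1/\beta^+$ when $M>0$, it is $V+1/\beta^-$ when $M<0$, and both are optimal when $M=0$.*

*(b) Let $c^+>c^-$. If a price $p$ with share $d$ and sale indicator $s$ has regret at most $\eta V(1-d)$, where $\eta\le1/100$, then*
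$$|p-V-1/\beta^-+s\Delta|\le3\sqrt\eta/\beta^-,\qquad(2s-1)M\ge-2\eta/(c^+-c^-).$$

*(c) Every market has an LRE.*

Thus zero dynamic regret is always attainable. When gain-seeking is mild, it is attainable by the simplest promotion pattern.

**Theorem 1 (Two-cycles).** *Let $\bar d_i$ be the largest share of firm $i$ on $\mathcal P^{2n}$, and let $\alpha_i=\alpha+(1-\alpha)\bar d_ic_i^+/\beta_i^+$. If $\rho_i\le\rho^\star(\alpha_i)$ for every gain-seeking product, there is a $2$-cycle in which all gain-seeking firms hold a sale together every second period.*

The proof, in Appendix B, applies Brouwer's theorem to synchronized price pairs. For $\alpha=0.9$, the condition holds at all market shares whenever $c_i^+\le0.14\,b_i$ for every gain-seeking product. The next section shows that $c_i^+\le0.18\,b_i$ already allows exponential cycles.

## 5. Above the Threshold: Lower Bounds for All Algorithms

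From now on, fix a rational $\alpha\in[2/3,1)$. Write $\rho^\star=\rho^\star(\alpha)$ and $\Delta^\star=\rho^\star/(1+\rho^\star)$. Let $\mathcal M(\bar\rho,\bar d)$ be the class of markets with rational parameters,
$$\mathcal P=[1/4,2],\qquad b_i=1,\qquad0<c_i^-<c_i^+\le\bar\rho,$$
and total share at most $\bar d$ everywhere on $\mathcal P^{2n}$. If $\bar\rho<\rho^\star$ and $\bar d$ is small, Theorem 1 gives a $2\cdot$periodic LRE in every market of this class. *For the rest of the paper, fix any $\bar\rho>\rho^\star$ and any $\bar d>0$.*

### 5.1. Cycle Length and Convergence Rate

**Theorem 2 (Exponential Cycles).** *There is $c>0$ such that, for infinitely many $n$, some $n$-firm market in $\mathcal M(\bar\rho,\bar d)$ with $O(n^2)$-bit parameters has the following property. Suppose a path satisfies $|p_0^t-\pi^t|\le\Delta^\star/3$ for all large $t$, where $\pi$ is a sequence of period $L<2^{cn}$. Then in a positive fraction of periods some firm has regret above $\epsilon=2^{-O(n^2)}$. In particular,*
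$$\sum_i\text{D-Regret}_i(T)=\Omega(T),$$
*with a constant that depends on the market.*

Long cycles are easy to produce if one asks for less. A single firm can have period $G$ if its parameters have order $G$ bits, and firms with coprime periods have a long joint period. Theorem 2 concerns the price of one firm, read up to a constant error, and its period is exponential while the number of bits is polynomial.

**Theorem 3 (Hardness of Prediction).** *Given a market in $\mathcal M(\bar\rho,\bar d)$ and an integer $P=O(n^2)$, it is PSPACE-hard to distinguish the following cases.*

*(A) In every LRE, firm $0$ alternates between sales and regular periods. On every no-regret path, the frequency of its repeated sales tends to zero.*

*(B) In every LRE, any $11P$ consecutive periods contain a repeated sale of firm $0$. On every no-regret path, the frequency of its repeated sales has lower limit at least $1/(11P)$.*

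*This remains true under the promise that $|p_0^t-(1-\Delta^\star s_0^t)|\le\Delta^\star/10$ in every LRE.*

**Corollary 1 (No Polynomial Rate).** *Consider a deterministic algorithm that is given a market in $\mathcal M(\bar\rho,\bar d)$, of description length $N$, and computes $\mathbf p^t$ in time polynomial in $N$ and $t$. Suppose there is a polynomial $T$ such that every such market has an LRE $(\tilde{\mathbf p}^t,\tilde{\mathbf r}^t)$ with*
$$\|\mathbf p^t-\tilde{\mathbf p}^t\|_\infty\le\Delta^\star/3\quad\text{for all }t\ge T(N).$$
*Then P = PSPACE.*

For comparison, take loss-neutral markets with the same price range and the same bounds on sensitivities. There, Theorem 2 of GYLS gives error $\mathrm{poly}(n)\log t/t$ from first-order feedback alone, with constants that do not deteriorate as the shares shrink. Unless P = PSPACE, Corollary 1 excludes every bound of the form $\mathrm{poly}(N)/t^\kappa$ with $\kappa>0$.

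### 5.2. Markets That Simulate Machines

A *sweeping machine* has $m$ binary cells and a finite state set $Q$. Each state carries a command: *set*, *flip*, or *clear*. Each cell $i$ has a table $\mathrm{next}_i:Q\times\{0,1\}\to Q$. A *sweep* visits cells $1,\dots,m$ in order. At cell $i$, the machine applies the command of its state $q$, sees the new cell value $\xi$, and moves to state $\mathrm{next}_i(q,\xi)$. The *output* of a sweep is the new value of cell $m$. A *run* is a sequence of sweeps from an arbitrary state and arbitrary cell contents.

**Proposition 2 (Simulation).** *There are constants $m_0$ and $C$ for which the following holds. From a sweeping machine with $m\ge m_0$ cells, one can compute in polynomial time a market in $\mathcal M(\bar\rho,\bar d)$ with $n=m(4|Q|+1)+3$ firms and $O(n^2)$-bit parameters, together with an integer $P=\Theta(n^2)$. Let $\epsilon=\alpha^{25P}$.*

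*Take any $\epsilon$-equilibrium path on an interval that has a first period. After at most $CP$ periods, the interval splits into rounds of $P$ periods, apart from a final incomplete round. There is a run, with one sweep per round, such that during these rounds:*

*(a) $|p_0^t-(1-\Delta^\star s_0^t)|\le\Delta^\star/10$, and firm $0$ never has two regular periods in a row;*

*(b) firm $0$ has no repeated sale in a round with output $1$;*

*(c) firm $0$ has a repeated sale in any ten consecutive rounds with output $0$.*

The market has three kinds of firms. Two *clocks* lie just above the threshold, so each alternates but must repeat a sale at regular intervals. Their periods are coprime, so all initial phases are equivalent up to a shift of time.

Most firms are *relays*, which are barely gain-seeking. The clocks dictate every decision of a relay except one per round, at which it is nearly indifferent. That decision is tipped by the recent sales of other relays and by the relay's own decision one round earlier, which its customers still faintly remember. We balance these two forces by giving relays shares of about $\alpha^{P/2}$. The first force provides logic, and the second provides storage.

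Firm $0$, the *flagship*, lies at the threshold. It turns the tiny output signal into a price change of constant size. Appendix C gives the proof, and Appendices D and E supply the machines for Theorems 2 and 3.

## 6. Conclusion

Replacing the SNE by a cycle does not carry the guarantees of GYLS over to gain-seeking markets. A two-period equilibrium cycle exists up to an explicit level of gain-seeking. For rational $\alpha\in[2/3,1)$, just beyond that level, no-regret play can require exponentially long cycles, and its outcome can be PSPACE-hard to predict.

Three questions remain open. We have not shown that decentralized learners find the two-cycle of Theorem 1. We have not treated $\alpha<2/3$. Finally, our markets have exponentially small shares, so the lower bounds do not exclude short cycles that are $\epsilon$-equilibria for a fixed $\epsilon>0$.

# Online Supplement

## Appendix A. Proof of Proposition 1

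**(a)** Revenue is continuous, decreases in $H$, and vanishes as $p\to\infty$ locally uniformly in $(r,H)$. This gives the claims about $V$. Moreover,
$$V-\Pi(p)=\frac{VH-(p-V)e^{u}}{H+e^u}.\tag{A.1}$$
So the best responses are the maximizers of $(p-V)e^u$, and the maximum is $VH$. Let $u^\pm=a+c^\pm r-\beta^\pm p$. With $x=\beta^\pm(p-V)$,
$$(p-V)e^{u^\pm}=N^\pm xe^{1-x},\qquad N^\pm:=e^{a-1-bV+c^\pm(r-V)}/\beta^\pm.$$
This expression increases up to $p=V+1/\beta^\pm$, where it equals $N^\pm$, and then decreases. We have $u=u^+$ below $r$ and $u=u^-$ above $r$, which gives the median formula when $c^+\le c^-$.

When $c^+>c^-$, we have $u=\max\{u^+,u^-\}$. The claim then follows from
$$VH=\max\{N^+,N^-\},\qquad\log(N^+/N^-)=(c^+-c^-)M.\tag{A.2}$$

**(b)** Let $N$ and $x$ refer to the branch on which $p$ lies. By (A.1), the regret equals $V(1-d)\big(1-xe^{1-x}N/(VH)\big)$. Both $xe^{1-x}$ and $N/(VH)$ are at most one, so both are at least $1-\eta\ge e^{-2\eta}$.

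The first bound gives $x-1-\log x\le2\eta$. Hence $0<x<2$ and $(x-1)^2/4\le2\eta$, which is the price estimate. The second bound and (A.2) give the margin estimate.

**(c)** By (a), the largest best response is nondecreasing in $V$, and therefore in the rivals' prices. Tarski's fixed point theorem gives a pure equilibrium for every $\mathbf r$. So there is a $0$-equilibrium path for $t\ge0$. By compactness and continuity of the regret, a subsequence of its time shifts converges pointwise to an LRE. □

## Appendix B. Proof of Theorem 1

Consider pairs $(\mathbf p^{\rm hi},\mathbf p^{\rm lo})\in\mathcal P^{2n}$ with $\mathbf p^{\rm lo}\le\mathbf p^{\rm hi}$, and let $S_i=(p_i^{\rm hi}-p_i^{\rm lo})/(1+\alpha)$. Alternating between the two vectors is a $2$-periodic path with
$$r_i^{\rm hi}=p_i^{\rm hi}-S_i,\qquad r_i^{\rm lo}=p_i^{\rm lo}+S_i,\qquad r_i^{\rm lo}-r_i^{\rm hi}=(1-\alpha)S_i.$$
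Every utility is at least as large in the low period, so $H_i^{\rm lo}\ge H_i^{\rm hi}$.

For a gain-seeking firm, set $B_i^{\rm hi}=V_i^{\rm hi}+1/\beta_i^-$ and $B_i^{\rm lo}=V_i^{\rm lo}+1/\beta_i^+$. For any other firm, let $B_i^{\rm hi}$ and $B_i^{\rm lo}$ be its best responses. By (1) and Proposition 1(a), the map to $(\mathbf B^{\rm hi},\min\{\mathbf B^{\rm lo},\mathbf B^{\rm hi}\})$ is a continuous self-map of a compact convex set. Take a fixed point.

If $S_i>0$, then $p_i^{\rm lo}=B_i^{\rm lo}$. If $S_i=0$, the two reference prices coincide, so $V_i^{\rm lo}\le V_i^{\rm hi}$ and $B_i^{\rm lo}\le B_i^{\rm hi}$. Again $p_i^{\rm lo}=B_i^{\rm lo}$. It remains to check the margins of the gain-seeking firms.

Differentiating (A.2) on either branch gives
$$\frac{\partial V}{\partial r}=\frac{c^\pm}{\beta^\pm}\cdot\frac V{V+1/\beta^\pm}\le\frac{c_i^+}{\beta_i^+}\,\bar d_i,$$
because the second factor is the share at the best response. Since also $H_i^{\rm lo}\ge H_i^{\rm hi}$, we get $V_i^{\rm lo}-V_i^{\rm hi}\le(\alpha_i-\alpha)S_i$. Therefore
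$$(1+\alpha)S_i=\Delta_i+V_i^{\rm hi}-V_i^{\rm lo}\ge\Delta_i-(\alpha_i-\alpha)S_i.$$
It follows that $S_i\ge\Delta_i/(1+\alpha_i)\ge(1-\phi(\rho_i))\Delta_i$. As $\phi(\rho_i)<1/2$,
$$M_i^{\rm hi}=(1-\phi(\rho_i))\Delta_i-S_i\le0,\qquad M_i^{\rm lo}=S_i-\phi(\rho_i)\Delta_i>0.$$
Both prices are thus best responses. □

## Appendix C. Proof of Proposition 2

### C.1. Scales and Conventions

Let $J=m(4|Q|+1)$ be the number of relays and $k_0=\lceil\sqrt J\rceil$. Let $G_2$ be the odd number in $\{J+2k_0,\,J+2k_0+1\}$, and put
$$G_1=4G_2+1,\quad P=G_1G_2,\quad\tau=\alpha^{G_2},\quad\mu=\alpha^P,\quad A=\mu^2,\quad\epsilon=\mu^{25}.$$
Asymptotic notation refers to $m\to\infty$, uniformly over machines, paths, and periods, with constants depending only on $\alpha$. Polynomial factors in $J$ are $\mu^{o(1)}$. The word *eventually* means "after at most a constant multiple of $P$ periods from the start of the interval."

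We first build an ideal market with real parameters $b_i=1$, $c_i^-=0$, and $c_i^+=\rho_i$, and we study its $2\epsilon$-equilibrium paths. Appendix A did not use $c_i^->0$. The parameters will satisfy
$$\mu^3\le\rho_i\le\rho^\star+o(1),\qquad e^{a_i}\ge\mu^4,\qquad\textstyle\sum_ie^{a_i}=o(1).$$
Note that $\rho^\star<1$, because $\phi(1)=2\log2-1<2/5\le\alpha/(1+\alpha)$. Thus $V_i=\Theta(e^{a_i})$, and (1) holds. Proposition 1(b) and (A.2) give
$$p_i^t=V_i^t+1-\Delta_is_i^t+O(A^4),\qquad(2s_i^t-1)M_i^t\ge-A^4,\tag{C.1}$$
$$V_iH_i=\exp\big(a_i-1-V_i+\rho_i\max\{M_i,0\}\big).\tag{C.2}$$

For a bounded sequence $x$, define
$$\mathsf Ex^t=(1-\alpha)\sum_{k\ge1}\alpha^{k-1}x^{t-k},\qquad\mathsf Dx^t=x^t-\mathsf Ex^t.$$
Path variables are extended by zero before the start. Lags beyond $8P$ contribute $O(A^4)$. So an estimate that holds eventually may eventually be used inside $\mathsf E$ and $\mathsf D$, at this cost. In particular, eventually $r_i=\mathsf Ep_i+O(A^4)$, and
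$$M_i=\Delta_i\big(1-\phi(\rho_i)-\mathsf Es_i\big)-\mathsf DV_i+O(A^4).\tag{C.3}$$

A normalizing number $\hat d_\varnothing=1-o(1)$ is fixed in Section C.4. The flagship has $e^{a_0-1}=A^2/\hat d_\varnothing$. Before Section C.6, we use only that $e^{u_0}=O(A^2)$.

### C.2. Firms Near the Threshold

Let $\phi^\star=\alpha/(1+\alpha)$ and $\zeta=(1-\alpha)\phi^\star$. For a firm with $\rho=\rho^\star+o(1)$, put $z^t=\mathsf Es^t-1/(1+\alpha)$. Then eventually
$$z^{t+1}=\begin{cases}\alpha z^t+\zeta,&s^t=1,\\ \alpha z^t-\zeta/\alpha,&s^t=0,\end{cases}\qquad M=\Delta\big(\phi^\star-\phi(\rho)-z\big)-\mathsf DV+O(A^4).\tag{C.4}$$

**Lemma C.1.** *Eventually, whenever $t-2$ is regular, $t-1$ is a sale and $z^t=\alpha^2z^{t-2}$. Call such a $t$ a decision period. Every repeated sale is a decision period, and it is followed by a regular period with $z=\zeta+o(1)$.*

*Proof.* By (C.1) and (C.4), a sale requires $z\le o(1)$, and a regular period requires $z\ge-o(1)$. Neither can persist for more than $O(1)$ periods. So a sale is soon followed by a regular period, at which $-o(1)\le z\le\zeta+o(1)$.

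The next value is at most $\alpha\zeta-\zeta/\alpha+o(1)<0$, which forces a sale. The value after that is $\alpha^2z\ge-o(1)$. If this period is a sale too, that value is $o(1)$. The next value is then $\zeta+o(1)$, which forces a regular period. In either case we return to a regular period that follows a sale. □

### C.3. The Clocks

For $G\in\{G_1,G_2\}$, define the clock's $\rho$ by $\phi(\rho)=\phi^\star-\zeta\alpha^{G-2}$, so that $\rho=\rho^\star+O(\alpha^G)$. Let
$$\theta^\star=\frac{\log(1+\rho^\star)}{\rho^\star}=1-\frac{\Delta^\star}{1+\alpha},\qquad r^\star=\alpha\theta^\star+1-\alpha,\qquad\Gamma=e^{\rho^\star r^\star}-1.$$
Clock 1 has $e^{a-1}=A/(\Gamma\hat d_\varnothing)$, and clock 2 has $\tau$ times this value.

By (C.4), a decision period is a sale exactly when $z<\zeta\alpha^{G-2}$, up to an ambiguity of $O(A)$. By Lemma C.1, this happens within $O(G)$ periods. For odd $k$, the value $k$ periods after a repeated sale is $z=(\zeta+o(1))\alpha^{k-1}$, up to and including the next one. So the next one occurs at $k=G$.

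Each clock therefore eventually follows a $G$-periodic calendar $\hat s$, with sales at the even *phases* $0,2,\dots,G-1$. As $G_1$ and $G_2$ are coprime, we may shift time so that the phases are $t\bmod G_1$ and $t\bmod G_2$. We call $t\equiv kG_1\pmod P$ *tick $k$*, for $0\le k<G_2$. At tick $k$, clock 1 has phase $0$ and clock 2 has phase $k$.

Define the periodic signals $g_1$ and $g_2$ of the two clocks as $\hat s\,\big(e^{\rho(1-\Delta\mathsf E\hat s)}-1\big)/\Gamma$. By (C.1), a clock has utility $a-1+s\rho r+O(A)$. Hence eventually
$$\hat d_\varnothing\sum_{\rm clocks}e^{u}=Ag+O(A^2),\qquad g:=(1+\tau)/\Gamma+g_1+\tau g_2.\tag{C.5}$$

On the periodic calendar, (C.4) gives $z=\zeta/(1-\alpha^G)$ at phase 1. So the signal at phase $k$ is $\gamma_k+O(\alpha^G)$, where $\gamma_k=0$ for odd $k$ and
$$\gamma_0=\gamma:=\rho^\star/\Gamma,\qquad\gamma_k=\big(e^{\rho^\star(r^\star-\Delta^\star\zeta\alpha^{k-1})}-1\big)/\Gamma\in(\gamma,1)\quad(k=2,4,\dots).$$
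By convexity and $\rho^\star<1$,
$$\Gamma\le\alpha\rho^\star+(1-\alpha)(e^{\rho^\star}-1)\le(2-\alpha)\rho^\star<(1+\alpha)\rho^\star.$$
Consequently,
$$1/2<\gamma<1,\qquad0<v:=(1+\alpha)\gamma-1<\gamma.\tag{C.6}$$

Let $\lambda_k$ be the value of $\mathsf Dg_2$ at phase $k$. The next lemma lets a relay recognize one particular tick.

**Lemma C.2.** *At ticks, $\mathsf Dg_1=v/(1+\alpha)+o(1)$. If $k_0\le k\le G_2-k_0$, then $|\lambda_k-\lambda_{k'}|\ge\tau$ for every phase $k'\ne k$.*

*Proof.* For $k<0$, set $\gamma_k=1$ if $k$ is odd and $\gamma_k=0$ if $k$ is even. Let $\bar\lambda_k$ be $\mathsf D$ applied to the sequence $(\gamma_k)$. The signal at time $-i$ differs from $\gamma_{-i}$ by $O(\alpha^{G-i})$ for $1\le i\le G$. So $\mathsf D$ applied to a clock's signal equals $\bar\lambda_k+O(G\alpha^G)$ at phase $k$. The first claim follows from $\bar\lambda_0=\gamma-1/(1+\alpha)$.

For even $i\to\infty$, $1-\gamma_i$ is asymptotic to a positive multiple of $\alpha^i$. Hence, for a constant $C'>0$, as $k\to\infty$,
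$$\bar\lambda_k-\frac{(-1)^k}{1+\alpha}=(1-\alpha)\sum_{0<i<k,\ i\text{ even}}\alpha^{k-1-i}(1-\gamma_i)+O(\alpha^k)\sim C'k\alpha^k.\tag{C.7}$$
Beyond a fixed index, these deviations are positive and shrink geometrically within each parity class. Each of the finitely many earlier values either equals the limit $(-1)^k/(1+\alpha)$ or is at a fixed distance from it. So, for large $k$, $\bar\lambda_k$ is at distance $\Omega(k\alpha^k)$ from every other $\bar\lambda_{k'}$ with $k'\ge0$. In the stated range, $k\alpha^k\ge\alpha^{-k_0}\tau\gg G_2\tau$. □

### C.4. The Relays

The *slots* of relay $j\in\{1,\dots,J\}$ are the periods $t\equiv t_j:=(k_0+j)G_1\pmod P$. Its default calendar $\hat s_j$ agrees with clock 1 off the ticks and equals $\mathbf 1\{\lambda_k>\lambda_{k_0+j}\}$ at tick $k$. In particular, $\hat s_j=0$ at its slots.

Suppose positive weights $w_j=\mu^{o(1)}$ and thresholds $\kappa_j=O(1)$ are given. Let $K^\star=2v/(1-\alpha)$ and $U=\mu K^\star(1-\alpha)/\alpha$. Define
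$$\chi_j=\mathsf E\hat s_j^{t_j}-\tfrac12,\qquad\hat K_j=\mathsf Dg^{t_j}/\chi_j,\qquad\omega_j=\mu w_jK^\star/\hat K_j,$$
$$\hat f_j=g+\sum_{j'\ne j}\omega_{j'}(g+\hat K_{j'}\hat s_{j'}),\qquad K_j=\big(\mathsf D\hat f_j^{t_j}-U\kappa_j\big)/\chi_j.$$
Sums run over relays, and $\hat f_0$ denotes the same expression with no relay omitted. We have $\chi_j=\frac{1-\alpha}{2(1+\alpha)}+O(\alpha^{G_1})$. By Lemma C.2, $\hat K_j=K^\star+o(1)$. Also $K_j=\hat K_j+O(\mu^{1-o(1)})$.

Let $\hat d_j\in(0,1)$ solve $\hat d_j^2/(1-\hat d_j)=\omega_j$, so that $\hat d_j=\mu^{1/2+o(1)}$. Put $\hat d_\varnothing=1-\sum_j\hat d_j$ and $\hat V_j=\hat d_j/(1-\hat d_j)$. The relay's parameters are
$$a_j=1+\hat V_j+\log(\hat d_j/\hat d_\varnothing),\qquad\Delta_j=A\hat V_jK_j,\qquad\rho_j=\Delta_j/(1-\Delta_j).$$

Let $\sigma_j^t$ equal $s_j^t$ at the slots of $j$ and $0$ elsewhere. We say that $j$ *fires* when $\sigma_j^t=1$. Define
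$$Z^t=\sum_jw_j\sum_{k\ge1}\alpha^k\sigma_j^{t-k}.$$

**Lemma C.3.** *Eventually $s_j=\hat s_j+\sigma_j$, and relay $j$ fires at a slot $t$ if and only if*
$$Z^t+(K_j/K^\star)\,\sigma_j^{t-P}<\kappa_j,\tag{C.8}$$
*provided the two sides differ by more than $\sqrt\mu$. Moreover, $\hat d_\varnothing H_0=1+Af_0+O(A^2)$ for a sequence*
$$f_0=\hat f_0+\mu K^\star\sum_jw_j\sigma_j+O(\mu^{2-o(1)}).\tag{C.9}$$

*Proof.* **Step 1: Linearization.** Let $\hat H_j=(1-\hat d_j)/\hat d_\varnothing$. By (C.2) and the choice of $a_j$,
$$\log(V_j/\hat V_j)+V_j-\hat V_j=-\log(H_j/\hat H_j)+\rho_j\max\{M_j,0\},\tag{C.10}$$
$$\hat d_\varnothing e^{u_j}=\hat d_j\exp\big(1+\hat V_j-p_j+\rho_j\max\{r_j-p_j,0\}\big).$$
In a given period, let $X=\max_j|1+\hat V_j-p_j|$. The right side of (C.10) is $O(A+X\sum_j\hat d_j)$, and it bounds $|V_j-\hat V_j|$ in absolute value. So (C.1) gives $X\le O(A)+o(X)$, that is, $X=O(A)$. Eventually, then, $r_j-p_j$ and $M_j$ are $O(A)$, and the terms containing $\rho_j$ are $O(A^2)$.

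Set $x_j=(1+\hat V_j-p_j)/(A\hat V_j)$ for each relay, and $f_j=g+\sum_{j'\ne j}\omega_{j'}x_{j'}$ for $0\le j\le J$. Since $\omega_jx_j=O(\hat d_j)$, each $f_j$ is bounded. By (C.5),
$$\hat d_\varnothing H_j=1-\hat d_j+Af_j+O(A^2),$$
where the term $\hat d_j$ is absent for $j=0$. Expanding (C.10) with $1+\hat V_j=1/(1-\hat d_j)$ gives $V_j=\hat V_j(1-Af_j+O(A^2))$.

By (C.1), $x_j=f_j+K_js_j+O(A)$, which is bounded. Hence $x_j=g+\hat K_js_j+O(\mu^{1-o(1)})$, and
$$f_j=g+\sum_{j'\ne j}\omega_{j'}(g+\hat K_{j'}s_{j'})+O(\mu^{2-o(1)}).\tag{C.11}$$
Since $\phi(\rho_j)=1/2+O(A)$, (C.3) becomes
$$M_j/(A\hat V_j)=\mathsf Df_j-K_j\big(\mathsf Es_j-\tfrac12\big)+O(A).\tag{C.12}$$

**Step 2: Periods that are not ticks.** The right side of (C.12) is $g_1-B+o(1)$, where $B=\mathsf Eg_1+K^\star(\mathsf Es_j-\frac12)$ is bounded and satisfies
$$B^{t+1}=\alpha B^t+(1-\alpha)g_1^t+v(2s_j^t-1).$$
In this step, phases refer to clock 1, and inequalities hold up to $o(1)$.

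A regular period requires $B^t\ge g_1^t$, so it gives $B^{t+1}\ge g_1^t-v\ge-v$. A sale gives $B^{t+1}\ge\alpha B^t+v$. Hence eventually $B\ge-v$.

At an even phase $g_1\ge\gamma$, so in the next period $B\ge\min\{\gamma-v,\,(1-\alpha)(\gamma+v)\}$. This is a positive constant by (C.6). Since $g_1=0$ at odd phases, the relay is regular at every odd phase.

From one even phase to the next within a clock cycle, it follows that
$$B^{t+2}\le\alpha(\alpha B^t+1-\alpha+v)-v=\alpha^2B^t+(1-\alpha^2)(1-\gamma).\tag{C.13}$$
So $B\le1-\gamma$ at phase $G_1-1$. At the following phases $0$, $1$, and $2$, we get in turn $B\le\gamma$, $B\le\gamma+v$, and $B\le\alpha\gamma$. By (C.13), $B\le\max\{\alpha\gamma,1-\gamma\}<\gamma$ at all even phases from $2$ on. The relay holds a sale at each of them. Thus $s_j=\hat s_j$ off the ticks.

**Step 3: Ticks that are not slots of $j$.** By Step 2, $\mathsf Es_j-\frac12=\chi_j+O(\alpha^{G_1})$ at every tick. At tick $k$, (C.12) therefore equals
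$$\mathsf Dg^t-\mathsf Dg^{t_j}+O(\alpha^{G_1})=\tau(\lambda_k-\lambda_{k_0+j})+O(\tau^4).$$
For $k\ne k_0+j$, Lemma C.2 shows that the first term determines the sign. This proves $s_j=\hat s_j+\sigma_j$. Then (C.11) gives (C.9).

**Step 4: Slots.** No other relay fires at a slot of $j$. Substituting (C.11) into (C.12) gives
$$\frac{M_j^t}{A\hat V_j}=\mathsf D\hat f_j^{t}-K_j\chi_j-\mu K^\star\sum_{j'\ne j}w_{j'}\mathsf E\sigma_{j'}^t-K_j\mathsf E\sigma_j^t+O(\mu^{2-o(1)}).$$
The first two terms sum to $U\kappa_j$. The third is $-UZ^t+O(\mu^{2-o(1)})$, because relay $j$ itself contributes at most $\mu^{1-o(1)}$ to $Z^t$. The fourth is $-U(K_j/K^\star)\sigma_j^{t-P}+O(\mu^2)$. As $U=\Theta(\mu)$, rule (C.8) follows from (C.1). □

### C.5. Wiring the Machine

Number the states $q=1,\dots,|Q|$ and let $\iota=1/(10|Q|)$. Define $\mathrm{lev}(q)$ as $q\iota$, $1+q\iota$, or $2+q\iota$ when the command of $q$ is set, flip, or clear, respectively. Distinct levels differ by at least $\iota$, and all lie in $[\iota,2.1]$.

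Each cell gets one *cell relay*, followed by a *block* of $4|Q|$ relays. Arrange these cyclically, with the relay of cell $m$ as relay $J$. A cell relay has $\kappa=3/2$ and $w=10$. The value of a cell is $1$ if its relay fired at its latest slot, and $0$ otherwise.

Let $t^-$ be a slot of cell $i$, and let $t^+$ be the next slot of a cell relay. List the pairs $(q,\xi)\in Q\times\{0,1\}$ in increasing order of $\mathrm{lev}(q)+10\xi$. In this order, assign two consecutive relays of the block to each pair. A relay for $(q,\xi)$ with slot $t\in(t^-,t^+)$ has
$$\kappa=\alpha^{t-t^-}\big(\mathrm{lev}(q)+10\xi+\iota/2\big),\qquad w=\alpha^{t-t^+}\,\mathrm{lev}\big(\mathrm{next}_i(q,\xi)\big).$$
Since $t^+-t^-\le(4|Q|+2k_0+2)G_1=o(P)$, the weights are $\mu^{o(1)}$, as required.

**Lemma C.4.** *Eventually $Z=\mathrm{lev}(q)+O(\alpha^{G_1})$ for some state $q$ at every slot of a cell relay. These states and the cell values follow a run of the machine.*

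*Proof.* Once a block relay fires, $Z\ge\alpha^{-G_1}\iota>1$ at the remaining slots of that block, whose thresholds are $o(1)$. So at most one relay fires in each pass through a block. Hence
$$Z^{t^+}\le2.1+\alpha^{t^+-t^-}(Z^{t^-}+10).$$
Since $Z\le\mu^{-o(1)}$ always, after $P$ periods we have $Z=O(1)$ at cell slots. From then on, $Z^{t^+}$ is within $O(\alpha^{G_1})=o(\iota)$ of zero or of a level.

Consider a later pass, and let $\xi$ be the new value of cell $i$. Until a block relay fires, $Z^t=\alpha^{t-t^-}Y$, where $Y=Z^{t^-}+10\xi$. By (C.8), a block relay that fired in the previous pass cannot fire now. Each pair has at least one relay that did not fire then.

So exactly one relay fires, and it belongs to the first pair $(q',\xi')$ with $\mathrm{lev}(q')+10\xi'+\iota/2>Y$. Such a pair exists, and every comparison has slack at least $\alpha^{t-t^-}\iota/4\gg\sqrt\mu$. Thus $Z^{t^+}$ is always near a level. If $Z^{t^-}$ is near $\mathrm{lev}(q)$, the selected pair is $(q,\xi)$, and $Z^{t^+}$ is near $\mathrm{lev}(\mathrm{next}_i(q,\xi))$.

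Finally, apply (C.8) to a cell relay, with $\kappa=3/2$ and $K_j/K^\star=1+o(1)$. At a level in $(0,0.1]$, it fires. At a level in $(1,1.1]$, it fires exactly when it did not fire last time. At a level in $(2,2.1]$, it does not fire. These are the three commands. □

### C.6. The Flagship

Let rounds begin at the slots of relay 1. The part of a round after the slot of relay $J$ is its *gap*. The gap has length $o(P)$ and contains no slot. Within a round, we index periods so that the gap is $t_J<t<t_1+P$.

Let $\psi_k=e^{\rho^\star(r^\star-\theta^\star)}\in(1,2)$ for odd $k$, and $\psi_k=1$ for even $k$. Define
$$\mathsf D^\star x^t=x^t-(1-\alpha)\sum_{k\ge1}\alpha^{k-1}\psi_kx^{t-k},\qquad\Lambda=\mathsf D^\star\hat f_0,\qquad\Theta=\max_{t\in\rm gap}\big(\Lambda^t-7U\alpha^{t-t_J}\big).$$
With $\mathbf 1$ the constant sequence, choose $\rho_0=\rho^\star+O(A^2)$ by
$$\phi(\rho_0)=\phi^\star-\big(A^2\,\mathsf D^\star\mathbf 1-A^3\Theta\big)/\Delta^\star.$$
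Part (a) of Proposition 2 follows from (C.1) and Lemma C.1.

**Step 1: The margin.** By (C.4), $M_0=-\Delta_0z+O(A^2)$. Eventually $z\ge-O(A^4)$ at decision periods, since $z$ is positive after a repeated sale and otherwise contracts. So a repeated sale requires $z=O(A^2)$.

Consider a decision period $t$ with $z^t=O(A^2)$. We claim that, for $0\le k\le4P$,
$$e^{\rho_0\max\{M_0^{t-k},0\}}=\psi_k+O(\alpha^{-k}A^2).$$
Within the current alternating stretch, $z^{t-k}$ equals $\alpha^{-k}z^t$ for even $k$ and $\alpha^{-k}z^t-\zeta/\alpha$ for odd $k$. There the claim follows from $\Delta^\star\zeta/\alpha=r^\star-\theta^\star$. If the stretch began $k'$ periods ago after a repeated sale, then $\alpha^{-k'}z^t=\zeta+o(1)$. So $\alpha^{-k}A^2=\Omega(1)$ for $k\ge k'$, and the claim is trivial there.

Lags beyond $4P$ contribute $O(A^4)$ to $\mathsf DV_0$. By (C.2) and Lemma C.3,
$$\mathsf DV_0^t=A^2\,\mathsf D^\star(\mathbf 1-Af_0)^t+O(PA^4).$$
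Hence (C.4) gives
$$M_0^t=-\Delta_0z^t+A^3\big(\mathsf D^\star f_0^t-\Theta\big)+O(PA^4).\tag{C.14}$$

**Step 2: Outside the gap.** We have
$$\Lambda=\text{const}+\mathsf D^\star g_1+\tau\,\mathsf D^\star g_2+O(\mu^{1-o(1)}).$$
As in Lemma C.2, $\mathsf D^\star$ applied to a clock's signal is within $o(1)$ of $\mathsf D^\star$ applied to $(\gamma_k)$. The latter is at most $0$ at odd $k$, and it equals $\bar\lambda_k+O(\alpha^k)$ at even $k$. By (C.7), the even values tend to $1/(1+\alpha)$ from above. So there are constants $k_1$ and $c_1>0$ such that, for either clock, every phase above $k_1$ falls at least $c_1$ short of the maximum.

The periods are coprime, so the two maxima are attained simultaneously at some time. Thus $\Lambda^t\le\max\Lambda-c_1\tau/2$ unless both phases are at most $k_1$.

If $t=jG_1+k$ with $0\le k\le k_1$, clock 2 has phase $j+k\bmod G_2$. For this to be at most $k_1$, the number $j$ must lie within $k_1<k_0$ of a multiple of $G_2$. This puts $t$ in the gap. Consequently $\Theta\ge\max\Lambda-O(\mu)$, and (C.9) gives
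$$\mathsf D^\star f_0-\Theta\le-c_1\tau/3$$
outside the gap. By (C.14) and (C.1), no repeated sale occurs there.

**Step 3: Inside the gap.** No relay fires in the gap, and $1\le\psi_k\le2$. So (C.9) gives
$$\mathsf D^\star f_0^t=\Lambda^t-U\tilde Z^t+O(\mu^{2-o(1)})\quad\text{for some }\tilde Z^t\in[Z^t,2Z^t].$$
Here $Z^t=\alpha^{t-t_J}(Z^{t_J}+10\xi)$, where $\xi$ is the output of the round and $0\le Z^{t_J}\le2.1+o(1)$. Throughout the gap, $U\alpha^{t-t_J}=\mu^{1+o(1)}$, which dominates both $\mu^{2-o(1)}$ and $PA$.

If $\xi=1$, then $\mathsf D^\star f_0^t-\Theta\le-2U\alpha^{t-t_J}$ in the whole gap. By (C.14), no repeated sale occurs. This proves (b).

If $\xi=0$, then $\tilde Z^t\le5\alpha^{t-t_J}$. At a period that attains $\Theta$, we get $\mathsf D^\star f_0^t-\Theta\ge U\alpha^{t-t_J}$. Suppose ten consecutive rounds have output $0$ and no repeated sale. In the last two gaps, $z=O(\alpha^{8P})=O(A^4)$ at decision periods. Since $P$ is odd, the maximizing period is a decision period in one of these two gaps. There (C.14) gives $M_0>A^4$, which forces a repeated sale. This contradiction proves (c).

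### C.7. Rounding

The ideal parameters are built from geometric sums over $P$-periodic sequences, elementary functions, $\phi^{-1}$, one maximum, and comparisons whose two sides differ by at least $\tau$. They can therefore be computed to accuracy $\epsilon^2$ in time polynomial in $P$.

Round $a_i$ and $c_i^+$ to this accuracy, and set $c_i^-=\epsilon^2$. This takes $O(P)=O(n^2)$ bits per parameter and changes every revenue by $o(\epsilon)$. So an $\epsilon$-equilibrium path of the rounded market is a $2\epsilon$-equilibrium path of the ideal one. For large $m$, the rounded market satisfies (1) and lies in $\mathcal M(\bar\rho,\bar d)$. □

## Appendix D. Proof of Theorem 2

Let $k$ be large and even. There is a set $\mathcal T\subseteq\{1,\dots,k\}$ containing $k$ such that
$$x\mapsto\Big(\textstyle\bigoplus_{j\in\mathcal T}x_j,\ x_1,\dots,x_{k-1}\Big)$$
permutes the nonzero vectors of $\{0,1\}^k$ in a single cycle (Golomb 1967). Add $\mathbf 1\{x_1=\dots=x_{k-1}=0\}$ modulo 2 to the first coordinate. This inserts the zero vector after $(0,\dots,0,1)$, giving a cycle of length $2^k$.

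Call $x$ *marked* if its first $k/2$ bits are zero. There are $2^{k/2}$ marked vectors. They include the zero vector and its $k/2$ predecessors.

We use a machine with cells $X_1,Y_1,\dots,X_k,Y_k$ and a final output cell. It reads a cell by flipping it and complementing what it sees. Two kinds of sweeps alternate.

- The first reads each $X_j$ and writes its value into $Y_j$. Along the way, it computes the feedback bit and whether $x$ is marked.
- The second writes the feedback bit into $X_1$ and copies $Y_j$ into $X_{j+1}$ for $j<k$.

Both sweeps output $0$ exactly when $x$ is marked. The tables depend on the cell, so a constant number of states suffices. The last table initializes the state for the next sweep. Hence every run follows the cycle after at most two sweeps. Proposition 2 gives a market with $n=O(k)$.

Suppose the path in Theorem 2 is an $\epsilon$-equilibrium path on a late interval of length $(C+5L2^k)P$. Since $1/3+1/10<1/2$, part (a) shows that $s_0^t=1$ exactly when $\pi^t<1-\Delta^\star/2$. So the sales of firm $0$ are $L$-periodic during the rounds.

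By (c), a repeated sale occurs at some time $t$ after the first two rounds and within the first $2^{k+1}+20$ rounds. By periodicity, one also occurs at $t+2PLj$ for $0\le j<2^k$. By (b), the vectors held at all these times are marked.

These vectors are spaced $L$ steps apart on the cycle, so there are $2^k/\gcd(L,2^k)$ distinct ones. Therefore $L\ge\gcd(L,2^k)\ge2^{k/2}$.

If $L<2^{k/2}$, every late interval of that length must thus contain a period with regret above $\epsilon$. As $k=\Omega(n)$, the theorem follows. □

## Appendix E. Proofs of Theorem 3 and Corollary 1

Take a polynomial-space Turing machine that decides a PSPACE-complete language, and take an input. Configurations have $k$ bits, with $k$ polynomial in the input length. Let halting configurations be fixed points.

Consider a loop with a counter modulo $2^{k+1}$, a configuration $y$, and an answer bit. If the counter is zero, the loop sets the answer bit to $1$ if $y$ is accepting and to $0$ otherwise, and then resets $y$ to the initial configuration. If the counter is not zero, it advances $y$ by one step. In both cases it increments the counter. From arbitrary contents, the answer bit is correct after $2^{k+2}$ iterations and stays correct.

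Write the loop body as polynomially many NAND instructions on cells. The instructions compute all new values in scratch cells before copying them back. A sweeping machine performs one instruction in two sweeps.

- The first flips every working cell and records the two operands and the answer bit.
- The second flips the cells back, except for the target, which it sets or clears.

Both sweeps write the recorded answer into the output cell. The state consists of a program counter and a constant number of bits. We add unused cells if $m<m_0$. There is then a number $K$ such that every run outputs the correct answer from sweep $K$ on.

Apply Proposition 2. An LRE is an $\epsilon$-equilibrium path on intervals that start arbitrarily far in the past, so (a) holds at all times. If the input is accepted, (a) and (b) give strict alternation. If it is rejected, any $11P$ consecutive periods contain ten full rounds, and (c) gives a repeated sale.

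For a no-regret path, cut time into intervals of a fixed large length. Periods with regret above $\epsilon$ have density zero, so all but a vanishing fraction of these intervals are $\epsilon$-equilibrium paths. On each such interval, the outputs are correct after the first $(C+K)P$ periods. Letting the length grow gives the two frequency claims. This proves Theorem 3.

For Corollary 1, run the algorithm on this market for $T(N)+12P$ periods, which takes polynomial time. For $t\ge T(N)$, firm $0$ holds a sale in the LRE exactly when the computed price $p_0^t$ is below $1-\Delta^\star/2$. The last $12P$ prices therefore distinguish case (A) from case (B), and so decide the language. □
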